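# Sharp Approximation Thresholds for Confined Boxes

Claude

*Autonomous unpublished manuscript*

## Abstract

A confined box is a rule describing individuals who cannot change the prediction of a model. Lawless, Weng, Ustun and Udell search for the largest confined box of a linear classifier with Farkas certificates. They show that one certificate is exact under three assumptions, the last of which requires the linkages between features to form a forest. We determine the price of removing that assumption. If the features linked in the description of the region are binary, one certificate still yields a box of at least half the optimal size, for every linkage graph. Any better constant is $\Sigma_2^p$-hard to achieve, even with binary features, no $K$-hot constraints and no circular implications. Unless the polynomial hierarchy collapses, the factor 2 therefore cannot be improved by certificates of polynomial size or by polynomially many calls to an integer programming solver. We also find the exact thresholds for two objectives that ignore redundant bounds. For binary regions defined by order constraints of height $h$, the threshold is $h$ for the number of features that vary in the box, and $\log_2(h+1)$ for the logarithm of the number of individuals in it.

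## 1. Introduction

A model that screens applicants may reject some of them whatever they do. An auditor can test for such *fixed predictions* one person at a time (Kothari et al., 2024), but this says nothing about people outside the sample. Lawless et al. (2025) instead look for a large *confined box*: a set of feature bounds within which nobody has recourse. Their Farkas Certificate Problem (FCP) chooses the box and a proof of confinement together.

Discrete features are the main obstacle. In general, the FCP uses one certificate for each assignment of the discrete variables. Lawless et al. show that a single certificate, for the linear relaxation, suffices under three assumptions A.1–A.3. Assumption A.3 is motivated as excluding circular implications. Its formal version asks for more, since the *undirected* graph of linkages must be acyclic. Ordinary action sets violate this. Their `heloc` benchmark, for example, links two thermometer encodings level by level, which creates 4-cycles.

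Without A.3, the relaxation still certifies only confined boxes, but it has come with no guarantee on their size. This work asks how much it loses, and whether a better formulation could recover the loss. Our contributions are as follows.

1. **One certificate loses at most a factor of 2.** This holds under A.1 and A.2 for every linkage graph, provided the features linked in the description of the region are binary (Theorem 3.2).

2. **The factor 2 is optimal.** It is $\Sigma_2^p$-hard to achieve any smaller constant (Theorem 4.1). Unless the polynomial hierarchy collapses, no improvement can come from polynomial-size certificates, or from a polynomial-time procedure that calls an integer programming solver for free (Corollary 4.2).

3. **Two stricter objectives also have exact thresholds.** The FCP objective rewards bounds that are loose but redundant. We determine the best ratio for two objectives that depend only on the individuals in the box (Theorem 3.3 and Corollary 4.2).

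| Objective | Assumptions in addition to A.1 and A.2 | Best ratio |
|---|---|---|
| Size (the FCP objective) | features in $x$-linkages are binary | $2$ |
| Span (size after tightening the bounds) | region has height at most $h$ | $h$ |
| Logarithm of the number of individuals | region has height at most $h$; features are binary | $\log_2(h+1)$ |

*Table 1. Each ratio is attained with one Farkas certificate, and every smaller constant is $\Sigma_2^p$-hard. Here $h\ge2$ is fixed. Section 2 defines the terms.*

**Related Work.** Recourse under actionability constraints was formulated for linear classifiers by Ustun et al. (2019). Later work verifies it for individuals by enumeration (Kothari et al., 2024) or sampling (Cheon et al., 2025), and proves that individual counterfactuals are hard to approximate (Artelt et al., 2026). The closest result to ours is the exactness theorem of Lawless et al. (2025). We know of no earlier approximation guarantee or inapproximability result for confined boxes.

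Confined boxes resemble implicants and sufficient reasons. Finding short ones is hard at the second level of the hierarchy for general formulas and neural networks (Umans, 1999; Barceló et al., 2020). Those results do not give a threshold for a linear classifier with unit linkages. The closest precedents for the form of our result are the factor-2 threshold for the VC dimension of succinct set systems (Mossel and Umans, 2002) and a tight ratio for algorithms with an NP oracle (Dick and Umans, 2009). Like Mossel and Umans, we create the gap with an error-correcting code.

Our lower bound uses the bipartite graph test of Samorodnitsky and Trevisan (2000), extended to larger groups by Engebretsen (2004). Its soundness analysis follows Håstad (2001) and Håstad and Wigderson (2003). We combine it with a completeness bound that survives the deletion of proof symbols, which comes from the complete bipartite case of Sidorenko's (1993) inequality. Our upper bounds use matrix rounding (Baranyai, 1975) and rounding with a shared threshold (Bertsimas et al., 1999). We join these two roundings in a way analogous to the 3-sum of regular matroids (Seymour, 1980).

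## 2. Problem Statement

An individual is a vector $x$ in a bounded region $\mathcal R\subseteq\mathbb Z^d$. An action $a\in\mathbb Z^d$ moves the individual to $z=x+a$. A linear classifier with rational coefficients grants the desired outcome when $w^\top z\ge b$.

**Actionability Constraints.** We use the *linear recourse constraints* of Lawless et al. Each one acts on a single vector $v\in\{x,a,z\}$ and is of one of three kinds:

- an integer upper or lower *bound* on $v_j$;
- a *$K$-hot constraint*, which is an integer upper or lower bound on $\sum_{j\in J}s_jv_j$ with $s_j=\pm1$;
- a *linkage* $v_j\le v_k$ with $j\ne k$, which we view as an arc $j\to k$ and call a *$v$-linkage*.

The constraints on $x$ define $\mathcal R$. Those on $a$ and $z$ define the feasible actions. A constraint on the feature space, such as a thermometer encoding, is imposed on both $x$ and $z$.

We call a pair $(J,s)$ a *group*, and one group may carry bounds for each of $x$, $a$ and $z$. The *implication graph* is the simple undirected graph joining features that share a linkage. The three assumptions are:

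- **A.1** The groups are disjoint.
- **A.2** Each component of the implication graph contains at most one feature that lies in a group.
- **A.3** The implication graph is a forest.

We say that $\mathcal R$ has *height at most $h$* if it is defined by bounds and $x$-linkages alone, these linkages contain no directed cycle, and each of their directed paths has at most $h$ features. A product of thermometers with at most $h$ thresholds each is an example.

**Verification with Boxes.** Let $L_j$ and $U_j$ be the extreme values of $x_j$ on $\mathcal R$. A *box* is given by integer vectors $L\le l\le u\le U$ such that $B=\{x\in\mathcal R:l\le x\le u\}$ is nonempty.

**Definition 2.1.** An individual has *recourse* if some feasible action gives $w^\top z\ge b$. A box is *confined* if none of its individuals has recourse. The *relaxation* of a box consists of all the constraints together with $l\le x\le u$ and $w^\top z\ge b$, over real $x$ and $a$. The box is *certified* if its relaxation is infeasible.

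Certified boxes are confined. The *relaxed FCP* uses one Farkas certificate to maximize, over certified boxes,

$$\operatorname{Size}(B)=\sum_{j:\,U_j>L_j}\frac{u_j-l_j}{U_j-L_j}.$$

We enforce nonemptiness by adding an integer point of $B$ to its variables.

**Pitfalls of Measuring Size.** Fixing the top feature of a thermometer to 1 costs one unit of Size, although it determines the whole thermometer. We therefore also study two stricter objectives. One is $\operatorname{Span}(B)$, the Size of the tightest bounds containing all individuals of $B$. The other is $\log_2|B|$.

A method has *ratio* $\rho$ for an objective if, whenever a confined box exists, it returns one with at least $1/\rho$ of the optimal value.

## 3. Verification via One Certificate

Without A.3, the relaxation can be feasible for a confined box, as Section 5 shows. The following lemma isolates the cause.

**Lemma 3.1.** *Assume A.1 and A.2. Suppose the relaxation of $B$ has a solution in which, for every $x$-linkage $j\to k$, the interval $[x_j,x_k]$ contains an integer. Then some individual of $B$ has recourse.*

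In particular, every confined box with $l=u$ is certified. So under A.1 and A.2, infeasibility of the relaxed FCP already proves that everyone in $\mathcal R$ has recourse.

**Key Result.** We can shrink a confined box until the condition of the lemma holds at all of its fractional points. For binary features there are two ways to do so, and their costs add up to at most the size of the box.

**Theorem 3.2.** *Assume A.1 and A.2, and suppose every feature in an $x$-linkage is binary. For every confined box $B$ and every $x^*\in B$, there are certified boxes $B',B''\subseteq B$ that contain $x^*$ and satisfy*

$$\operatorname{Size}(B')+\operatorname{Size}(B'')\ge\operatorname{Size}(B).$$

*Hence the relaxed FCP has ratio 2.*

For the stricter objectives, call a box *separated* if $u_j\le l_k$ for every $x$-linkage $j\to k$. These are linear constraints on the variables of the FCP.

**Theorem 3.3.** *Assume A.1 and A.2, and suppose $\mathcal R$ has height at most $h$. The relaxed FCP restricted to separated boxes has ratio $h$ for* Span*. If all features are binary, it also has ratio $\log_2(h+1)$ for $\log_2|B|$.*

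Appendix A contains the proofs.

## 4. Limits of Verification

These guarantees are best possible, already on a narrow class of instances. Call an instance *basic of height $h$* if:

- all features are binary, and all constraints are bounds or linkages;
- the linkages of all three types together contain no directed cycle;
- the $x$-linkages form disjoint chains of $h$ features each;
- the action $a=0$ is feasible for every individual.

Basic instances satisfy the hypotheses of Theorems 3.2 and 3.3.

**Theorem 4.1.** *Fix an integer $h\ge2$ and a rational $\varepsilon\in(0,1)$. Given a basic instance of height $h$ with $n$ chains, it is $\Sigma_2^p$-hard to distinguish between the following cases.*

- **Yes:** *Some confined box has* $\operatorname{Size}(B)=\operatorname{Span}(B)=hn$ *and* $|B|=(h+1)^n$.
- **No:** *Every confined box has* $\operatorname{Span}(B)\le(1+2\varepsilon)n$ *and* $\log_2|B|\le(1+2\varepsilon)n$. *If $h=2$, it also has* $\operatorname{Size}(B)\le(1+2\varepsilon)n$.

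*This holds with polynomially bounded integer classifier weights. For $h=2$, the chains may also be imposed on $z$, so that they are ordinary thermometer encodings.*

To state the consequences, define a *certificate system* to be a polynomial-time verifier that reads an instance, a box and a certificate of polynomial length, and accepts only confined boxes. Its ratio is that of the best box it accepts. Examples include the FCP with a valid list of continuous restrictions generated in polynomial time, and branch-and-cut proofs of polynomial size.

**Corollary 4.2.** *Fix $h\ge 2$ and a constant $\rho\ge1$ below the entry of Table 1 for one of the three objectives. Consider basic instances of height $h$, taking $h=2$ for* Size.

1. *No polynomial-time algorithm with an NP oracle has ratio $\rho$, unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.*
2. *No certificate system has ratio $\rho$, unless $\mathrm{NP}=\mathrm{coNP}$.*

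The relaxed FCP is a certificate system, and it can be solved in polynomial time with an NP oracle. Its ratio is therefore optimal in both classes.

**On the Reduction.** Take $h=2$. Each chain has levels $0,1,2$. We read the outer levels as the two values of a bit, and the middle level as an erasure. A box of Size noticeably above $n$ allows, on average, more than one bit value per chain. So for any binary word, the box allows noticeably more than half the symbols of that word or of its complement. Every other symbol may be erased or wrong.

We need a score that detects this slight agreement with an encoded satisfying assignment, yet stays low everywhere when no such assignment exists. Linkages let us implement nonnegative sums of conjunctions, so we want a polynomial with nonnegative coefficients. The next lemma provides one.

**Lemma 4.3.** *Fix integers $q,r\ge1$ and a rational $\eta\in(0,1)$, and put $k=r^2$. There are an increasing polynomial $N_0$ and an algorithm with the following behavior. Given a 3-CNF $\psi$ and $N\ge N_0(|\psi|)$, it outputs in time $\operatorname{poly}(N)$ a homogeneous polynomial $P$ of degree $k$ in variables $p_{i,\sigma}$, where $i\in[N]$ and $\sigma\in\mathbb Z_q$. The coefficients are nonnegative rationals with sum at most $q^{k+2r}$, and:*

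*(a) If $\psi$ is unsatisfiable, then $P(p)\le2q^{2r}$ whenever $p\ge0$ and $\sum_\sigma p_{i,\sigma}\le1$ for all $i$.*

*(b) If $\psi$ is satisfiable, there is $y\in\mathbb Z_q^N$ such that, for all $\sigma\in\mathbb Z_q$ and all $p\ge0$,*

$$P(p)\ge\Big((1-\eta)^2\,\frac qN\sum_{i=1}^Np_{i,\,y_i+\sigma}\Big)^k.$$

Agreement slightly above $1/q$ gives a value exponential in $r^2$, while the bound in (a) is exponential only in $r$. Appendix B proves the lemma, and Appendix C proves the theorem and the corollary.

**On the Other Assumptions.** A standard encoding shows why we keep A.1 and A.2. Give each literal and each literal occurrence of a 3-CNF a binary feature that starts at 0. Allow at most one literal per complementary pair, and at most one occurrence per clause, to be switched on. Add $z_{\rm occurrence}\le z_{\rm literal}$, and let the classifier demand as many occurrences as there are clauses. Finally, add one irrelevant binary feature.

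A confined box of Size 1 exists if the formula is unsatisfiable, and no confined box exists otherwise. This instance violates only A.2. If its linkages are written as signed $K$-hot constraints, it violates only A.1. So once either assumption is dropped, no certificate system has a finite ratio unless $\mathrm{NP}=\mathrm{coNP}$.

## 5. Demonstration

**Setup.** For the relaxed FCP itself, the factor 2 appears without any complexity assumption. Take three binary features with

$$x_2\le x_1,\quad z_2\le z_1,\quad a_2=0,\quad x_3=0,\quad z_3\le z_2,\quad a_3\le a_1.$$

The implication graph is a triangle with no directed cycle. Take $n$ independent copies, and let the classifier require that the $n$ copies of $z_3$ sum to at least 1.

**Results.** Setting $z_3=1$ requires $x_2=1$ and $x_1=0$, which the thermometer forbids. Thus the whole region is confined, and it has Size $2n$. However, a copy in which the box leaves both $x_1$ and $x_2$ free admits the fractional point

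$$x=(\tfrac12,\tfrac12,0),\qquad a=(\tfrac12,0,\tfrac12).$$

Two such copies make the relaxation feasible, so every certified box has Size at most $n+1$.

Lawless et al. (2025, Appendix D) suggest enumerating the values of a few variables and relaxing the rest. Suppose $s$ variables are enumerated. A box of Size at least $n+s+2$ has two fully free copies that contain none of them. Use the fractional point on these two copies, and any individual of the box with $a=0$ elsewhere. This solves one of the restricted problems. Reaching Size $(1+\delta)n$ therefore requires enumerating the joint values of at least $\delta n-1$ variables.

## 6. Concluding Remarks

Removing the forest assumption costs exactly a factor of 2 in Size when the features in $x$-linkages are binary. The single-certificate program of Lawless et al. already attains this factor. Our results have the following limitations.

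- The lower bounds concern large worst-case instances, with many auxiliary features that are constant on the region. They are consistent with fast exact solution of small audits.
- We do not determine the threshold for Size when $x$-linkages join general integer features.
- For $h>2$, the hard instances impose their chains on $x$ only. If the chains must also hold on $z$, we show only that the threshold for Span lies between $h/2$ and $h$ (Remark C.2).

# Appendix

## A. Proofs of Theorems 3.2 and 3.3

### A.1 Proof of Lemma 3.1

Fix a solution $(x,a,z)$ as in the lemma. A *rounding of feature $j$* is a random integer triple $(\tilde x_j,\tilde a_j,\tilde z_j)$ such that:

- $\tilde z_j=\tilde x_j+\tilde a_j$;
- its mean is $(x_j,a_j,z_j)$;
- each entry is the floor or ceiling of its mean.

**All roundings of a feature have the same law.** The pair $(\tilde a_j,\tilde z_j)$ lies in $\{\lfloor a_j\rfloor,\lceil a_j\rceil\}\times\{\lfloor z_j\rfloor,\lceil z_j\rceil\}$. If this set has four points, they give three different values of $\tilde z_j-\tilde a_j$, of which at most two are allowed. So the pair is confined to at most three corners of a unit square, and these corners depend only on $(x_j,a_j,z_j)$. They are affinely independent, so the mean determines the law.

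**Rounding a group.** For a group $(J,s)$, form a table with three rows and a column $s_j(x_j,a_j,-z_j)^\top$ for each $j\in J$. Append a column equal to minus the sum of the others. All row and column sums are now zero.

Consider the tables with zero row and column sums whose entries lie between the floors and ceilings of these entries. They form an integral polytope, because the incidence matrix of a bipartite graph is totally unimodular. Our table is therefore the mean of a random integer table in this polytope. This gives a rounding of every feature in $J$. The last column shows that each of the three signed sums is rounded to its floor or ceiling, so the constraints of the group are preserved.

**Rounding a component.** For a component of the implication graph, draw one $\theta$ uniformly from $[0,1)$. For each of its features, set

$$\tilde a_j=\lfloor a_j+\theta\rfloor,\qquad \tilde z_j=\lfloor z_j+\theta\rfloor,\qquad \tilde x_j=\tilde z_j-\tilde a_j.$$

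The means are correct and $|\tilde x_j-x_j|<1$, so this is a rounding of each feature. Monotonicity of the floor preserves the $a$-linkages and $z$-linkages. For an $x$-linkage $j\to k$, the hypothesis gives $\tilde x_j\le\lceil x_j\rceil\le\lfloor x_k\rfloor\le\tilde x_k$.

**Joining the roundings.** By A.1 we may round the groups independently. By A.2, each component then contains at most one feature that has already been rounded. Sample the rounding of the component conditionally on the outcome at that feature, if there is one. The two laws at the shared feature agree, so the component retains its distribution.

Every outcome satisfies all $K$-hot constraints and linkages. It also satisfies all integer bounds, including those of the box. Since $\mathbb E[w^\top\tilde z]=w^\top z\ge b$, some outcome is an individual of $B$ with a successful action. ∎

*Remark.* The same argument gives an independent proof of exactness under A.1–A.3. Treat each edge as a group with signs $(+,-)$. The incidence graph between features and groups is then a forest, and the roundings can be joined along it.

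### A.2 Proof of Theorem 3.2

Let $V$ be the set of features that occur in an $x$-linkage and have $l_j=0$, $u_j=1$. Each contributes 1 to $\operatorname{Size}(B)$. Split $V$ into $V_0$ and $V_1$ according to the value of $x^*_j$. Paths below use $x$-linkages and may have length zero.

Choose an inclusion-minimal $S\subseteq V_1$ from which every element of $V_1$ is reachable. Choose an inclusion-minimal $T\subseteq V_0$ that is reachable from every element of $V_0$. No $x$-linkage joins two elements of $S$, since its head could be removed from $S$. Likewise, none joins two elements of $T$.

Define two boxes by fixing features of $B$ to their values in $x^*$:

$$B'\ \text{fixes}\ S\cup(V_0\setminus T),\qquad B''\ \text{fixes}\ T\cup(V_1\setminus S).$$

Both boxes contain $x^*$ and are confined. The two fixed sets partition $V$, so

$$\operatorname{Size}(B')+\operatorname{Size}(B'')=2\operatorname{Size}(B)-|V|\ge\operatorname{Size}(B).$$

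Suppose the relaxation of $B'$ has a solution. The linkages propagate the value 1 from $S$ to all of $V_1$, and $x_j=0$ on $V_0\setminus T$. So among features in $x$-linkages, only those in $T$ can have fractional $x_j$. Every $x$-linkage thus has an integer endpoint. Lemma 3.1 then gives an individual of $B'$ with recourse, a contradiction.

In the relaxation of $B''$, the value 0 propagates from $T$ to all of $V_0$. The same argument applies with $S$ in place of $T$. ∎

### A.3 Proof of Theorem 3.3

A separated confined box is certified by Lemma 3.1, because $x_j\le u_j\le x_k$ for every $x$-linkage $j\to k$. Moreover, every integer vector between its bounds lies in $\mathcal R$. Its Size therefore equals its Span, and for binary features it also equals $\log_2|B|$. It remains to find a large separated box inside any confined box $B$.

The set $B$ is closed under coordinatewise minimum and maximum. We may therefore take $l$ and $u$ to be its least and greatest elements. Both satisfy the $x$-linkages.

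**Span.** Let $r_j\in[h]$ be the number of features on a longest path of $x$-linkages ending at $j$. For $0\le t\le h$, the vector $y(t)=l+\frac th(u-l)$ satisfies the $x$-linkages and is nondecreasing in $t$. For $\theta$ uniform in $[0,1)$, set

$$l'_j=\lfloor y_j(r_j-1)+\theta\rfloor,\qquad u'_j=\lfloor y_j(r_j)+\theta\rfloor.$$

Then $l\le l'\le u'\le u$. For $j\to k$ we have $y_j(r_j)\le y_k(r_j)\le y_k(r_k-1)$, so the new box is separated. Since $\mathbb E[u'_j-l'_j]=(u_j-l_j)/h$, some $\theta$ gives Span at least $\operatorname{Span}(B)/h$.

**Number of individuals.** Suppose all features are binary. Order $V=\{j:l_j<u_j\}$ by reachability, and let $D$ be a largest antichain. By Dilworth's theorem (1950), $V$ is a union of $|D|$ chains. Each chain has at most $h$ elements and so admits at most $h+1$ patterns. Thus $|B|\le(h+1)^{|D|}$.

Leave $D$ free. Fix to 1 the features of $V$ that lie strictly above an element of $D$, and fix the rest of $V\setminus D$ to 0. Call the new bounds $l',u'$, and consider an $x$-linkage $j\to k$.

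- If $j,k\in V$ and $u'_j=1$, then $k$ lies strictly above an element of $D$, so $l'_k=1$.
- If $j\notin V$, then $u'_j=l_j\le l_k\le l'_k$.
- If $k\notin V$, then $u'_j\le u_j\le u_k=l'_k$.

The new box is therefore separated. It contains $2^{|D|}$ individuals, and $|D|\ge\log_2|B|/\log_2(h+1)$. ∎

## B. Proof of Lemma 4.3

Notation in this appendix is local. We use the following standard form of the PCP and parallel repetition theorems.

**Theorem B.1** (Arora et al., 1998; Raz, 1998; regularity as in Feige, 1998). *For every $\delta>0$ there are constants $n_1,n_2$ and a polynomial-time map from 3-CNFs $\psi$ to biregular bipartite graphs $(\mathcal U,\mathcal V,E)$ with maps $\pi_e:[n_2]\to[n_1]$ for $e\in E$, with the following property. Say that a labeling $\ell$, with $\ell_u\in[n_1]$ and $\ell_v\in[n_2]$, satisfies $e=(u,v)$ if $\pi_e(\ell_v)=\ell_u$. If $\psi$ is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $\delta$ fraction of them.*

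Apply this with $\delta=\eta q^{-4k}$. We first build the polynomial on the index set

$$I=\{(v,g):v\in\mathcal V,\ g\in\mathbb Z_q^{n_2},\ g(1)=0\},$$

and pass to $[N]$ at the end. For arbitrary $g\in\mathbb Z_q^{n_2}$, write

$$p(v,g;\sigma)=p_{(v,\,g-g(1)\mathbf 1),\ \sigma-g(1)}.$$

Then $p(v,g+t\mathbf 1;\sigma+t)=p(v,g;\sigma)$ for all $t\in\mathbb Z_q$.

**The polynomial.** Draw $u\in\mathcal U$ uniformly. Given $u$, draw the following independently:

- rows $f_1,\dots,f_r$, uniform in $\mathbb Z_q^{n_1}$;
- columns $c_1,\dots,c_r$, where $c_j=(e_j,g_j)$ consists of a uniform edge $e_j=(u,v_j)$ at $u$ and a uniform $g_j\in\mathbb Z_q^{n_2}$;
- noise vectors $\mu_{ij}\in\mathbb Z_q^{n_2}$ for $i,j\in[r]$, whose coordinates are independently set to 0 with probability $1-\eta$ and drawn uniformly otherwise.

Put $g_{ij}=g_j+f_i\circ\pi_{e_j}+\mu_{ij}$. Let $\mathcal M$ be the set of $r\times r$ matrices over $\mathbb Z_q$ of the form $(s_i+t_j)$, so that $|\mathcal M|\le q^{2r}$. Define

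$$P(p)=q^k\,\mathbb E\sum_{M\in\mathcal M}\prod_{i,j\in[r]}p(v_j,g_{ij};M_{ij}).$$

This polynomial is homogeneous of degree $k$. Its coefficients are nonnegative and sum to $q^k|\mathcal M|\le q^{k+2r}$. The sample space has polynomial size, so they can be computed in polynomial time.

**Proof of (b).** Let $\ell$ satisfy all edges, and set $y_{(v,g)}=g(\ell_v)$ for $(v,g)\in I$. Fix $\sigma$ and $p\ge0$, and let $\bar p$ be the average of $p_{\iota,\,y_\iota+\sigma}$ over $\iota\in I$. The function $\rho(v,g)=p(v,g;g(\ell_v)+\sigma)$ is invariant under adding a constant to $g$. Its average over all $(v,g)$ is therefore $\bar p$.

In the sum defining $P$, keep only the matrix $M_{ij}=f_i(\ell_u)+g_j(\ell_{v_j})+\sigma$. If $\mu_{ij}(\ell_{v_j})=0$, its $(i,j)$ factor equals $\rho(v_j,g_{ij})$. For a column $c=(e,g)$ with $e=(u,v)$, define

$$W_u(f,c)=\mathbb E_\mu\big[\mathbf 1\{\mu(\ell_v)=0\}\,\rho(v,g+f\circ\pi_e+\mu)\big]\ge0.$$

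Independence of the noise gives $P(p)\ge q^k\,\mathbb E\prod_{i,j}W_u(f_i,c_j)$. For fixed $u$, two applications of Jensen's inequality give

$$\mathbb E\prod_{i,j}W_u(f_i,c_j)=\mathbb E_{f_1,\dots,f_r}\Big[\Big(\mathbb E_c\prod_iW_u(f_i,c)\Big)^r\Big]\ge\Big(\mathbb E_c\big[(\mathbb E_fW_u(f,c))^r\big]\Big)^r\ge(\mathbb E_{f,c}W_u)^k.$$

Apply Jensen's inequality once more, over $u$. The vertex $v$ is uniform by biregularity, and $g$ is uniform and independent of the other choices. Hence $\mathbb E_{u,f,c}W_u\ge(1-\eta)\bar p$, and

$$P(p)\ge\big((1-\eta)\,q\,\bar p\big)^k.\tag{1}$$

**Proof of (a).** As $P$ is monotone, we may assume that each $p(v,g;\cdot)$ is a probability distribution. Given the choices above, draw each $Y_{ij}$ independently from $p(v_j,g_{ij};\cdot)$. Then $P(p)=q^k\Pr[Y\in\mathcal M]$.

Let $\omega=\exp(2\pi\sqrt{-1}/q)$. We claim that

$$\big|\mathbb E\,\omega^{\langle\Lambda,Y\rangle}\big|\le q^{-k}\quad\text{for every nonzero }\Lambda\in\mathbb Z_q^{r\times r}.\tag{2}$$

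Fourier inversion then gives $\Pr[Y=M]\le2q^{-k}$ for every $M$, which proves (a). For $q=1$ the claim is vacuous.

By symmetry, assume $\lambda=\Lambda_{11}\ne0$. Define

$$F_v(g)=\sum_\sigma p(v,g;\sigma)\,\omega^{\lambda\sigma}=\sum_{\beta\in\mathbb Z_q^{n_2}}\hat F_v(\beta)\,\omega^{\langle\beta,g\rangle}.$$

Since $|F_v|\le1$, we have $\sum_\beta|\hat F_v(\beta)|^2\le1$. Since $F_v(g+t\mathbf 1)=\omega^{\lambda t}F_v(g)$, the coefficient $\hat F_v(\beta)$ vanishes unless the entries of $\beta$ sum to $\lambda$.

Write $|\beta|$ for the size of the support of $\beta$, and put $(\pi_e\beta)(s)=\sum_{t\in\pi_e^{-1}(s)}\beta(t)$. For a column $c=(e,g)$ with $e=(u,v)$, define

$$H(f,c)=\mathbb E_\mu F_v(g+f\circ\pi_e+\mu)=\sum_\beta\hat F_v(\beta)(1-\eta)^{|\beta|}\,\omega^{\langle\beta,g\rangle+\langle\pi_e\beta,f\rangle}.$$

For $\alpha\in\mathbb Z_q^{n_1}$, define

$$m_u(\alpha)=\mathbb E_{e=(u,v)}\sum_{\beta:\,\pi_e\beta=\alpha}|\hat F_v(\beta)|^2(1-\eta)^{2|\beta|}.$$

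Condition on $u$ and on all rows and columns except the first of each. Every entry other than $(1,1)$ depends on at most one of $f_1$ and $c_1$. So the conditional mean of $\omega^{\langle\Lambda,Y\rangle}$ has the form $\mathbb E_{f,c}[H(f,c)\phi(f)\chi(c)]$ with $|\phi|,|\chi|\le1$. By two applications of Cauchy–Schwarz, the fourth power of its absolute value is at most

$$\mathbb E_{f,f'}\Big|\mathbb E_cH(f,c)\overline{H(f',c)}\Big|^2=\mathbb E_{f,f'}\Big|\sum_\alpha m_u(\alpha)\,\omega^{\langle\alpha,f-f'\rangle}\Big|^2=\sum_\alpha m_u(\alpha)^2.$$

Removing the conditioning gives

$$\big|\mathbb E\,\omega^{\langle\Lambda,Y\rangle}\big|^4\le\mathbb E_u\sum_\alpha m_u(\alpha)^2.\tag{3}$$

We bound the right side by constructing a labeling. Note that $\sum_\alpha m_u(\alpha)\le1$. Also $m_u(0)=0$ and $\hat F_v(0)=0$, because $\lambda\ne0$ and $\pi_e$ preserves the sum of the entries. Make the following choices independently, using an arbitrary label with the leftover probability.

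- Each $u$ picks $\alpha$ with probability $m_u(\alpha)$ and takes any label in its support.
- Each $v$ picks $\beta$ with probability $|\hat F_v(\beta)|^2$ and takes a uniform label in its support.

If $\pi_e\beta=\alpha$, the label of $u$ has a preimage in the support of $\beta$. The edge is then satisfied with probability at least $1/|\beta|\ge\eta(1-\eta)^{2|\beta|}$. The expected fraction of satisfied edges is therefore at least $\eta\,\mathbb E_u\sum_\alpha m_u(\alpha)^2$.

This fraction is at most $\delta$. So the right side of (3) is at most $\delta/\eta=q^{-4k}$, which proves (2).

**Passing to $N$ indices.** Choose $N_0$ so that $N_0(|\psi|)\ge\max\{|\psi|,|I|/\eta\}$. Split $[N]$ into $|I|$ nearly equal classes, each nonempty and of size at most $(1+\eta)N/|I|$. Replace each old variable by the average of the corresponding new variables over its class, and let $y$ be constant on classes.

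This preserves (a) and the sum of the coefficients. The average $\bar p$ in (1) is at least $1/(1+\eta)\ge1-\eta$ times the average over $[N]$, which gives (b). ∎

## C. Proof of Theorem 4.1

We first describe the scores that a basic instance can implement. Consider $n$ chains, each at a *level* in $\{0,\dots,h\}$, together with some *control bits*. We use two kinds of conjunction.

- An *even term* requires certain chains to be at given even levels and certain control bits to equal 1.
- An *odd term* requires certain chains to be at given odd levels and certain control bits to equal 0.

**Lemma C.1.** *Let a list of terms with positive integer weights and an integer $\tau\ge1$ be given. Write $G(x)$ for the total weight of the terms true at $x$. One can construct in polynomial time a basic instance of height $h$ whose individuals are all choices of levels and control bits, and in which $x$ has recourse exactly when $G(x)\ge\tau$. All other features are constant on $\mathcal R$. For $h=2$, the chains may also be imposed on $z$.*

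*Proof.* Encode each chain by $h$ binary features, where position $t$ equals 1 exactly when the level is at least $t$. Enforce this with $x$-linkages from position $t+1$ to position $t$. Make the even positions and the control bits immutable, and call the odd positions *movable*.

Define the *signal* of such a feature by $\operatorname{sig}_j=x_j$ if $j$ is immutable, and $\operatorname{sig}_j=1-x_j$ if $j$ is movable. A chain is at level $t$ exactly when position $t$ is 1 and position $t+1$ is 0, ignoring positions that do not exist. For even $t$, this says that the signals at these positions are 1. For odd $t$, it says that they are 0. Thus an even term requires a set of signals to be 1, and an odd term requires a set of signals to be 0.

Add the following binary features.

- For movable $j$, add $j^-$ and $j^+$ with $x_{j^-}=x_{j^+}=0$ and $a_{j^-}\le a_j\le a_{j^+}$. For immutable $j$, write $j^-=j^+=j$.
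- For each even term, add a feature $e$ with $x_e=0$, and impose $z_e\le z_{j^-}$ for each signal $j$ of the term.
- For each odd term, add a feature $e$ with $x_e=1$, and impose $z_{j^+}\le z_e$ for each signal $j$ of the term.

Let $\gamma_e$ be the weights of the terms, and let $\Gamma$ be their sum. The classifier is

$$\Gamma\sum_{j\text{ movable}}(z_j-1)+\sum_{e\text{ even}}\gamma_ez_e+\sum_{e\text{ odd}}\gamma_e(1-z_e)\ \ge\ \tau.\tag{4}$$

If some movable feature has $z_j=0$, the left side is at most $0<\tau$. Otherwise $a_j=\operatorname{sig}_j$ for all movable $j$, so $z_{j^-}\le\operatorname{sig}_j\le z_{j^+}$ for every signal. Only true terms can then contribute, and the left side is at most $G(x)$. This value is attained by taking $z_{j^-}=z_{j^+}=\operatorname{sig}_j$ and flipping exactly the features of the true terms.

The action $a=0$ satisfies every constraint. All linkages point forward in the following order: even terms, added features $j^-$, control bits and chain features by decreasing position, added features $j^+$, odd terms. So there is no directed cycle.

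For $h=2$, the action above sets position 1 to 1. Imposing the chains on $z$ therefore does not change who has recourse. ∎

We now prove the theorem. The following problem is $\Sigma_2^p$-complete (Stockmeyer, 1976): given a 3-CNF $\varphi(\xi,\zeta)$, decide whether $\varphi(\xi,\cdot)$ is unsatisfiable for some $\xi$.

**Parameters.** Choose a rational $\eta\in(0,1)$ with $\kappa=(1-\eta)^2(1+\varepsilon/2)>1$. Then choose $r$ such that, with $k=r^2$,

$$\kappa^k\ge6h^{2r}+1.$$

For $\nu\in\{0,1\}$, let $q_\nu\le h$ be the number of levels of parity $\nu$. Identify $\sigma\in\mathbb Z_{q_\nu}=\{0,\dots,q_\nu-1\}$ with level $2\sigma+\nu$.

Put $N=N_0(|\varphi|)$. Let $P^{\xi,\nu}$ be the polynomial from Lemma 4.3 for the formula $\varphi(\xi,\cdot)$ and the alphabet size $q_\nu$. It has at most $\Delta=(hN)^k$ monomials. Round the coefficients of $\Delta P^{\xi,\nu}$ up to integers to obtain $Q^{\xi,\nu}$. On the unit cube,

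$$\Delta P^{\xi,\nu}\le Q^{\xi,\nu}\le\Delta(P^{\xi,\nu}+1).$$

Each coefficient of $Q^{\xi,\nu}$ has $O(\log N)$ binary digits and is computable from $\xi$ in polynomial time. So we can build, in polynomial time, a circuit of fan-in at most two that maps $\xi$ to all these digits. It has one output for each parity, each degree-$k$ monomial and each digit position.

**Construction.** For every wire $g$ of the circuit, including its inputs, create control bits $(g,0)$ and $(g,1)$. Let $c$ be the number of control bits, and put

$$m=\lceil c/\varepsilon\rceil,\qquad n=Nm,\qquad \tau=\Delta m^k(6h^{2r}+1).$$

Then $c\le\varepsilon n$. Index $n$ chains by $[N]\times[m]$. Let $p^\nu_{i,\sigma}(x)$ be the fraction of the chains $(i,1),\dots,(i,m)$ that are at level $2\sigma+\nu$.

First add *guard terms*, each of weight $\tau$:

- for each wire, the even term that both its bits are 1 and the odd term that both are 0;
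- for each gate and each assignment $(t_g)$ to its input and output wires that violates it, the even term that all the bits $(g,t_g)$ are 1.

No guard is true exactly when the control bits record the computation on some input $\xi$. This means that $(g,t)$ is 1 precisely when wire $g$ carries the value $t$.

Next add *test terms*. Take a parity $\nu$, a monomial $\prod_{t=1}^kp_{i_t,\sigma_t}$, a digit position $s$ with output wire $g$, and a tuple $(j_1,\dots,j_k)\in[m]^k$. The corresponding term has weight $2^s$. It requires chain $(i_t,j_t)$ to be at level $2\sigma_t+\nu$ for every $t$. It also requires $(g,1)=1$ if $\nu=0$, and $(g,0)=0$ if $\nu=1$. The term is thus even for $\nu=0$ and odd for $\nu=1$.

Apply Lemma C.1. The number of terms and all weights are polynomially bounded. If the control bits record the computation on $\xi$, summing the test terms gives

$$G(x)=m^k\Big(Q^{\xi,0}\big(p^0(x)\big)+Q^{\xi,1}\big(p^1(x)\big)\Big).\tag{5}$$

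**Yes case.** Suppose $\varphi(\xi,\cdot)$ is unsatisfiable. Fix the control bits to record the computation on $\xi$, and leave every chain free. By (5) and Lemma 4.3(a), each individual in this box has

$$G(x)\le2\Delta m^k(2h^{2r}+1)<\tau.$$

The box is confined. Its Size and Span are $hn$, and it contains $(h+1)^n$ individuals.

**No case.** Suppose $\varphi(\xi,\cdot)$ is satisfiable for every $\xi$, and let $B$ be a confined box. The set $B$ is a product of a nonempty interval of levels for each chain and a nonempty set of values for each control bit. Let $E_\nu$ count the pairs (chain, level) that $B$ allows and whose level has parity $\nu$. We claim that

$$E_\nu<(1+\varepsilon/2)\,n\qquad\text{for }\nu=0,1.\tag{6}$$

Suppose (6) fails for some $\nu$. Choose any control values allowed by $B$. Since $B$ is confined, they trigger no guard, so they record the computation on some $\xi$. Let $y$ be the word from Lemma 4.3(b) for $P^{\xi,\nu}$.

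A shift $\sigma\in\mathbb Z_{q_\nu}$ prescribes to chain $(i,j)$ the level identified with $y_i+\sigma$. Each pair counted by $E_\nu$ is prescribed by exactly one shift. So for some $\sigma$, the box allows the prescribed level on at least $(1+\varepsilon/2)n/q_\nu$ chains.

Put these chains at their prescribed levels, and the others at any allowed levels. The resulting $x\in B$ satisfies

$$\frac{q_\nu}N\sum_ip^\nu_{i,\,y_i+\sigma}(x)\ge1+\varepsilon/2.$$

By (5) and Lemma 4.3(b), $G(x)\ge\Delta m^k\kappa^k\ge\tau$. So $x$ has recourse, and this contradiction proves (6).

The three bounds now follow.

*Span.* A chain with $t$ allowed levels contributes $t-1$. Hence

$$\operatorname{Span}(B)\le E_0+E_1-n+c\le(1+2\varepsilon)n.$$

*Number of individuals.* A chain has fewer than $2+\varepsilon$ allowed levels on average. By the AM–GM inequality,

$$\log_2|B|\le c+n\log_2(2+\varepsilon)\le(1+2\varepsilon)n.$$

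*Size for $h=2$.* If the bounds leave both features of a chain free, they allow levels 0 and 2. If they leave exactly one free, setting it equal to the other gives an even level. So each chain contributes at most its number of allowed even levels, and

$$\operatorname{Size}(B)\le E_0+c\le(1+2\varepsilon)n.\qquad∎$$

**Proof of Corollary 4.2.** Let $\rho^*$ be the relevant entry of Table 1, and choose $\varepsilon$ with $\rho(1+2\varepsilon)<\rho^*$. On basic instances, a box is a product over chains and single bits. Its objective value can therefore be compared with $(1+2\varepsilon)n$ in polynomial time.

In the Yes case, a method of ratio $\rho$ provides a confined box of value at least $\rho^*n/\rho>(1+2\varepsilon)n$. In the No case, no such box exists. An algorithm as in part 1 would thus decide a $\Sigma_2^p$-complete problem in $\mathrm P^{\mathrm{NP}}$. With a certificate system as in part 2, guessing the box and its certificate would put that problem in NP, which implies $\mathrm{NP}=\mathrm{coNP}$. ∎

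**Remark C.2.** To impose the chains on $z$ when $h>2$, delete the odd test terms and the first sum in (4). The remaining odd terms involve only control bits. Also $z_{j^-}\le\operatorname{sig}_j$ holds for every feasible action, so the score is still at most $G(x)$.

This value is attained by moving each chain at an even level $t<h$ to level $t+1$ and setting the added features accordingly. Such a move preserves the encoding. The Yes case and (6) for $\nu=0$ follow as before.

A chain with $t$ allowed even levels has Span at most $2t$. So in the No case, $\operatorname{Span}(B)\le2E_0+c\le(2+2\varepsilon)n$. Every ratio below $h/2$ for Span therefore remains $\Sigma_2^p$-hard with ordinary thermometer encodings.
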